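# Exact semidefinite exponents for a quadratic 0-1 problem of fixed cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Let $QP_{n,k}$ be the convex hull of the points of the Boolean quadric polytope with exactly $k$ variables $x_i$ equal to one. For fixed $k$ and $n\to\infty$, we determine, up to a power of $\log n$, the least matrix order of a semidefinite relaxation that implies a given family of valid inequalities. For $k\ge3$, the clique inequalities and the whole hypermetric family both need order $n^{\lfloor k/2\rfloor+1}$, while a linear relaxation needs $\Omega(n^k)$ inequalities. More generally, every empty sphere of a lattice gives a family of inequalities. Its exponent is $k-\lfloor k/j\rfloor$ or one more, where the integer $j$ depends on the lattice and the sphere but not on $k$. We prove that $j$ is unbounded. It follows that, for every fixed $k\ge2$, an exact semidefinite description of $QP_{n,k}$ has order $\Omega((n/\log n)^k)$, and that the Lasserre rank of $QP_{n,k}$ is exactly $k$ for large $n$.

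**Key words:** polytope, hypermetric inequality, semidefinite relaxation, sum of squares, lattice.

## 1. Introduction and notations.

Consider the problem

$$\mathrm{Min}\Big\{q_0+\sum_i q_ix_i+\sum_{i<i'}q_{ii'}x_ix_{i'}\ :\ x\in\{0,1\}^n,\ \sum_i x_i=k\Big\},$$

which asks for a clique of $k$ nodes and least weight. Replacing each product by a variable $y_{ii'}$ turns it into a linear program over a polytope $QP_{n,k}$. This polytope is a face of the Boolean quadric polytope of M.Padberg [24].

A.Faye and Q.Trinh [12] described $QP_{n,2}$ completely. For larger $k$ they gave conditions under which the clique, cut, generalized cut and hypermetric inequalities induce facets, and they used these families in a cutting plane method. They proposed to go further by handling these families better and by adding new ones. This raises two questions. How compactly can all the known inequalities be imposed at once? And can a complete description be substantially smaller than the list of the $\binom nk$ vertices?

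We answer both questions for fixed $k$, allowing auxiliary variables and semidefinite constraints.

Linear formulations with a cardinality parameter were studied by J.Gajarský et al. [13]. For semidefinite formulations the basic tool is due to J.R.Lee, P.Raghavendra and D.Steurer [21]. Combined with the knapsack lower bound of D.Grigoriev [15] and M.Laurent [20], it gives for $QP_{n,k}$ a lower bound with exponent about $k/4$. Recently P.K.Kothari and A.D.Lin [19] and N.Pelleriti and S.Pokutta [26] strengthened this tool and obtained exponential bounds for several problems. These results too locate exponents only up to a constant factor.

In the other direction, H.Fawzi, J.Saunderson and P.A.Parrilo [11] proved that a nonnegative quadratic form in $k$ variables $\pm1$ is a sum of squares of degree $\lceil k/2\rceil$. One might therefore hope that about $k/2$ levels suffice for $QP_{n,k}$. We shall see that a suitable hierarchy achieves this for all the inequalities of [12], and that no formulation achieves it for the polytope.

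Our notations are these.

- $N=\{1,\dots,n\}$. A vertex of $QP_{n,k}$ is identified with a subset $X\subset N$ of size $k$, and $z^X=(x,y)$ is the corresponding point.
- A valid inequality is written $f\ge0$, with $f$ affine in $(x,y)$, and $f(X)=f(z^X)$. We identify a quadratic function of $x$ with its linearization.
- A *relaxation of order $r$* is a set $K=\{z:\exists\,\omega,\ E(z,\omega)=0,\ B(z,\omega)\succeq0\}$ that contains $QP_{n,k}$. Here $E$ and $B$ are affine, and $B$ is a symmetric matrix of order $r$. The relaxation is *linear* if $B$ is diagonal. As usual, equations and auxiliary variables are not counted.
- $K$ *implies* a family $\mathcal F$ of inequalities if all of them hold on $K$. The least order of such a relaxation is $\mathrm{sdp}(\mathcal F)$, and the least order of a linear one is $\mathrm{lp}(\mathcal F)$. If $\mathcal F$ contains all valid inequalities, then $K=QP_{n,k}$ and we write $\mathrm{sdp}(QP_{n,k})$.
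- A family, defined for every $n$, has *exponent $e$* if there is a constant $C$ such that $C^{-1}(n/\log n)^e\le\mathrm{sdp}(\mathcal F)\le Cn^e$ for large $n$.

Throughout, $k\ge2$ is fixed. Constants may depend on $k$ and on the family, but not on $n$. We prove three results.

1. For $k\ge3$, the family of all hypermetric inequalities has exponent $\lfloor k/2\rfloor+1$. It contains the four families of [12]. The clique facets alone have the same exponent, and they need $\Omega(n^k)$ inequalities in a linear relaxation (Theorem.4.1.1).
2. Hypermetric inequalities come from the empty interval $(0,1)$ of $\mathbb Z$. Every empty sphere of a lattice gives a family in the same way. There is an integer $j\ge2$, independent of $k$, such that this family has exponent $k-\lfloor k/j\rfloor$ or $k-\lfloor k/j\rfloor+1$ (Theorem.4.2.1). The integer $j$ is bounded in each dimension and unbounded over all dimensions.
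3. The polytope $QP_{n,k}$ itself has exponent $k$, and its Lasserre rank is $k$ for $n\ge n_0(k)$ (Theorem.4.3.1). Our proof gives no explicit value of $n_0(k)$.

Section 2 collects the known results that we use. Section 3 reduces the computation of an exponent to that of a sum-of-squares degree. Section 4 computes these degrees and proves the three results. Section 5 transfers them to related polytopes.

## 2. General results on factorizations, squares and lattices.

**a) Factorization of slacks [6, 14, 27].**
Suppose that a relaxation of order $r$ implies $\mathcal F$. Then there are positive semidefinite matrices $\Pi_f$ and $R_X$ of order $r+1$ such that $f(X)=\mathrm{tr}(\Pi_fR_X)$ for all $f\in\mathcal F$ and all vertices $X$. If the relaxation is linear, these matrices can be taken diagonal.

**b) Sums of squares on a product set.**
Let $\Sigma$ be a finite set. We denote by $V_d$ the space spanned by the real functions on $\Sigma^k$ that depend on at most $d$ coordinates. We denote by $\mathcal S_d$ the cone of sums of squares of elements of $V_d$.

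This cone is closed. Indeed, it is the image of a semidefinite cone under a linear map that vanishes on that cone only at $0$. Hence $\mathcal S_d$ is stable under convergent integrals. It also contains $|p|^2$ whenever the real and imaginary parts of $p$ are in $V_d$.

For $g\ge0$ on $\Sigma^k$, the *degree* $\delta(g)$ is the least $d$ such that $g\in\mathcal S_d$. We always have $\delta(g)\le k$.

**c) Two lower bounds.**

**Theorem.2.1** [15, 20]. For odd $m\ge3$, the function $(z_1+\dots+z_m)^2-1$ on $\{-1,1\}^m$ is not a sum of squares of polynomials of degree at most $(m-1)/2$.

**Theorem.2.2** [17]. Let $\mathcal A,\mathcal B$ be families of subsets of $N$ such that $|A\cap B|\ne1$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Then $\mathcal A\times\mathcal B$ contains at most $2^n$ disjoint pairs.

**d) Lattices.**
A lattice $\Lambda\subset\mathbb R^D$ has rank $D$. Its dual is $\Lambda^*$, and $\lambda^*$ is the length of a shortest non-zero vector of $\Lambda^*$. A *character* of $\Lambda$ is a function $s\mapsto e^{2\pi\mathrm i\,\theta\cdot s}$ with $\theta\in\mathbb R^D$.

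**Theorem.2.3** [3]. Every lattice of $\mathbb R^D$ has a basis in which the angle between each vector and the span of the others has sine at least $(\sqrt2/3)^D$.

**Theorem.2.4** (Minkowski–Hlawka, see [7]). Let $v_D$ be the volume of the unit ball. For $D\ge2$ there is a lattice of determinant one whose non-zero vectors have length at least $v_D^{-1/D}$.

**Consequence.2.1.** For $D\ge2$ there are a lattice $\Lambda\subset\mathbb R^D$ and a point $c$ such that $\mathrm{dist}(c,\Lambda)\,\lambda^*\ge D/(2\pi e)$.

*Proof.* Let $\Lambda^*$ be given by Theorem.2.4. As $\Lambda$ has determinant one, a comparison of volumes shows that its covering radius is at least $v_D^{-1/D}$. It remains to use $v_D^{2/D}\le2\pi e/D$. ∎

## 3. Some properties of the semidefinite relaxations of $QP_{n,k}$.

### 3.1. A hierarchy on sorted vertices.

Write each vertex as $X=\{i_1<\dots<i_k\}$. For $1\le d\le k$, let $U_d$ be the space spanned by the functions of $X$ that depend on only $d$ of the indices $i_1,\dots,i_k$. Its dimension is at most $\binom kd\binom nd$. Let $u(X)$ be the vector of values at $X$ of a basis of $U_d$, and put

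$$K_d=\Big\{\sum_X\mu_Xz^X\ :\ \mu_X\in\mathbb R,\ \sum_X\mu_X=1,\ \sum_X\mu_X\,u(X)u(X)^t\succeq0\Big\}.$$

This is a relaxation of order $O(n^d)$, and it lies in the affine hull of $QP_{n,k}$.

**Proposition.3.1.** Let $g\in\mathcal S_d$ be a function on $\Sigma^k$, and let $A_1,\dots,A_k$ be maps from $N$ to $\Sigma$. If an affine function $f$ satisfies $f(X)=g(A_1(i_1),\dots,A_k(i_k))$ at every vertex, then $f\ge0$ on $K_d$.

*Proof.* On the vertices, $f$ is a sum of squares of elements of $U_d$. So $f(X)=u(X)^t\,\Pi\,u(X)$ for some $\Pi\succeq0$. At a point of $K_d$ the value of $f$ is $\sum_X\mu_Xf(X)$. This is the inner product of two positive semidefinite matrices. ∎

### 3.2. Optimality of the hierarchy.

Let $N_1,\dots,N_k$ be disjoint subsets of $N$, each of size $m\ge2$. A *transversal* is a vertex $X$ with one element $i_l$ in each $N_l$. A *colouring* is a map $A:N_1\cup\dots\cup N_k\to\Sigma$. We put $A(X)=(A(i_1),\dots,A(i_k))$.

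The next proof follows the method of [21], whose bound has exponent $(d-1)/2$ in our notation. We reach the exponent $d$ by discarding the vertices whose factor has a large trace.

**Proposition.3.2.** Let $g\ge0$ be a function on $\Sigma^k$ with $d=\delta(g)\ge1$. Suppose that for every colouring $A$, the family $\mathcal F$ contains an inequality $f_A\ge0$ with $f_A(X)=g(A(X))$ for all transversals $X$. Then
$$\mathrm{sdp}(\mathcal F)+1\ge C^{-1}(m/\log m)^d,$$
where $C$ depends only on $g$.

*Proof.* We may assume $g\le1$. All expectations are uniform. Since $g\notin\mathcal S_{d-1}$, there is a function $\mu:\Sigma^k\to[-1,1]$ such that
$$\mathbb E(\mu g)=-\varepsilon<0,\qquad \mathbb E(\mu p^2)\ge0\quad\forall p\in V_{d-1}.$$

By section 2.a we have $g(A(X))=\mathrm{tr}(\Pi_AR_X)$, with matrices of order $r\le\mathrm{sdp}(\mathcal F)+1$. Restrict them to the range of $\mathbb E_XR_X$ and change the basis, so that $\mathbb E_XR_X=I$. Then $\mathrm{tr}\,\Pi_A\le1$. We may also assume $r\le m^d$, since otherwise we are done.

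Call $X$ *good* if $\mathrm{tr}\,R_X\le2r$. At least half of the transversals are good. Define
$$F_A=\mathbb E_X\big[\mathbf 1_{X\text{ good}}\ \mu(A(X))\,R_X\big],\qquad H_A=I-F_A,\qquad a_t=\mathbb E_A\,\mathrm{tr}\,H_A^t .$$
We have $-I\preceq F_A\preceq I$ and $\mathbb E_A\mathrm{tr}(\Pi_AF_A)\le-\varepsilon/2$. Therefore, with probability at least $\varepsilon/4$, the matrix $F_A$ has an eigenvalue at most $-\varepsilon/4$. This gives $a_{2t}\ge(\varepsilon/4)(1+\varepsilon/4)^{2t}$.

The sequence $a_t$ is log-convex, and $a_0=r\le m^d$. Take $t=\lceil C_1\log m\rceil$, with $C_1$ large in terms of $\varepsilon$ and $d$. Then
$$a_{2t+1}/a_{2t}\ge(a_{2t}/r)^{1/(2t)}\ge1+\varepsilon/8 .$$
With $P=H_A^t$, this reads
$$\mathbb E_A\mathrm{tr}(PF_AP)=a_{2t}-a_{2t+1}\le-\frac\varepsilon8\,a_{2t}.\tag{1}$$

We now bound the left side from below. Consider the orthogonal (Hoeffding) decomposition $P=\sum_WP_W$. Here $P_W$ depends only on the colours of the elements of $W$, and has mean zero in each of them. Since $P$ is a product of $t$ factors $H_A$, we have $P_W=0$ unless $|W\cap N_l|\le t$ for all $l$.

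For a transversal $X$, put
$$P''=\sum_{|W\cap X|\ge d}P_W,\qquad P'=P-P'',\qquad \|Y\|_X^2=\mathbb E_A\|YR_X^{1/2}\|_F^2 .$$
When the colours outside $X$ are fixed, the entries of $P'R_X^{1/2}$ belong to $V_{d-1}$ as functions of $A(X)$. Hence $\mathbb E_A[\mu(A(X))\|P'R_X^{1/2}\|_F^2]\ge0$. By orthogonality $\|P'\|_X\le\|P\|_X$, and so
$$\mathbb E_A\big[\mu(A(X))\|PR_X^{1/2}\|_F^2\big]\ge-\|P''\|_X\|P+P'\|_X\ge-2\|P''\|_X\|P\|_X.\tag{2}$$
Next, $\mathbb E_X\|P\|_X^2=a_{2t}$, and
$$\mathbb E_X\big[\mathbf 1_{X\text{ good}}\|P''\|_X^2\big]\le2r\sum_W\mathbb E_A\|P_W\|_F^2\,\Pr_X(|W\cap X|\ge d)\le2r\binom kd\Big(\frac tm\Big)^da_{2t}.$$
Multiply (2) by $\mathbf 1_{X\text{ good}}$, average over $X$, and apply the Cauchy–Schwarz inequality. Comparing with (1) gives
$$\frac\varepsilon8\le2\Big(2r\binom kd\Big(\frac tm\Big)^d\Big)^{1/2},$$
which is the required bound on $r$. ∎

## 4. Some families of valid inequalities of $QP_{n,k}$.

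### 4.1. The clique, cut and hypermetric inequality families.

For $w\in\mathbb Z^n$ and $\beta\in\mathbb Z$, the inequality
$$\Big(\sum_iw_ix_i-\beta\Big)\Big(\sum_iw_ix_i-\beta-1\Big)\ge0$$
holds at every 0-1 point. These are the inequalities of E.Boros and P.L.Hammer [5], and we call all of them *hypermetric*. They include the families of [12]:

- the clique inequalities, where $w=\mathbf 1_S$;
- the cut inequalities, where $w=\mathbf 1_T-\mathbf 1_S$ for disjoint sets $S,T$, and $\beta=0$;
- the generalized cut inequalities, with the same $w$ and $\beta=|T|-|S|-1$;
- the hypermetric inequalities studied there, where $\beta=0$.

We use two facet results of [12, Propositions 4.1.1 and 4.2.1].

- A clique inequality induces a facet if $3\le|S|\le n-3$, $1\le\beta\le|S|-2$ and $\beta+2\le k\le n-|S|+\beta-1$.
- A cut inequality induces a facet if $k\ge4$, $|S|\ge1$, $|T|\ge2$ and $n-|S|-|T|>k$.

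The upper bound rests on one identity. In it, $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise.

**Lemma.4.1.1.** For all integers $u$ and $v$,
$$(u-v)(u-v-1)=\sum_{\tau\in\mathbb Z}\big([\tau<u]-[\tau<v]-(u-v)[\tau=v]\big)^2 .$$

*Proof.* Let $s=u-v$. If $s\ge1$, the term $\tau=v$ is $(1-s)^2$, there are $s-1$ terms equal to one, and the others vanish. If $s\le0$, the term $\tau=v$ is $s^2$, there are $-s$ terms equal to one, and the others vanish. ∎

We apply it with $u$ and $-v$ equal to the weights of the two halves of a vertex, as in the meet-in-the-middle method for the knapsack problem [16].

**Theorem.4.1.1.** Let $k\ge3$ and $d=\lfloor k/2\rfloor+1$.

i) The relaxation $K_d$ implies all hypermetric inequalities.

ii) Let $\mathcal F$ be a family of hypermetric inequalities that contains all clique facets. Then $\mathcal F$ has exponent $d$. For $k\ge4$, the same holds with the cut facets in place of the clique facets.

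iii) If $\mathcal F$ contains all clique facets, then $\mathrm{lp}(\mathcal F)\ge(1-o(1))\,2^{-k}\binom nk$.

*Proof of i).* Let $\Sigma\subset\mathbb Z$ be finite, and let $g(\sigma)=s(s-1)$ with $s=\sigma_1+\dots+\sigma_k$. Apply Lemma.4.1.1 with
$$u=\sigma_1+\dots+\sigma_d,\qquad v=-(\sigma_{d+1}+\dots+\sigma_k).$$
Only finitely many terms are non-zero on $\Sigma^k$. The function $[\tau<u]$ depends on $d$ coordinates. The functions $[\tau<v]$ and $\sigma_l[\tau=v]$ depend on at most $k-d+1\le d$ coordinates. Hence $g\in\mathcal S_d$. Now use Proposition.3.1, with $A_1(i)=w_i-\beta$ and $A_l(i)=w_i$ for $l\ge2$.

*Proof of ii).* The upper bound is i). For the lower bound put $\beta=\lfloor(k-1)/2\rfloor$, and consider on $\{0,1\}^k$ the function
$$g(\sigma)=\Big(\sum_l\sigma_l-\beta\Big)\Big(\sum_l\sigma_l-\beta-1\Big).$$
We first check that $\delta(g)\ge d$. Put $z_l=2\sigma_l-1$.

- If $k$ is odd, then $4g=(\sum z_l)^2-1$, and Theorem.2.1 applies.
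- If $k=2h$, then $4g=(1+\sum z_l)^2-1$. Suppose that this is a sum of squares of polynomials $p$ of degree at most $h$. The polynomials $z_0^h\,p(z_0z_1,\dots,z_0z_k)$ have degree at most $h$ on $\{-1,1\}^{k+1}$. Their squares sum to $(z_0+\dots+z_k)^2-1$, which contradicts Theorem.2.1.

Now choose the sets $N_l$ of size $m=\lfloor n/k\rfloor-3$. At least $3k$ elements of $N$ are left over. Let $A$ be a colouring with values in $\{0,1\}$.

For the cliques, let $S$ consist of the elements of colour $1$ and of $k$ spare elements. The clique inequality defined by $S$ and $\beta$ induces a facet, and its slack at a transversal is $g(A(X))$.

For the cuts, let $S$ consist of one spare element and of the elements of colour $0$ in $N_1,\dots,N_\beta$. Let $T$ consist of two other spare elements and of the elements of colour $1$ in $N_{\beta+1},\dots,N_k$. At a transversal we have $|X\cap T|-|X\cap S|=\sum_lA(i_l)-\beta$, so the slack is again $g(A(X))$. This inequality induces a facet when $k\ge4$.

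In both cases Proposition.3.2 gives the lower bound.

*Proof of iii).* We use the counting argument of V.Kaibel and S.Weltge [17]. The clique inequalities with $\beta=1$ and $3\le|S|\le n-k$ induce facets. Their slack is positive when $S\cap X=\emptyset$, and zero when $|S\cap X|=1$. There are $\binom nk(2^{n-k}-O(n^2))$ disjoint pairs $(S,X)$ of this kind. A diagonal factorization of order $r+1$ covers them by $r+1$ products $\mathcal A\times\mathcal B$ on which the slack is positive. By Theorem.2.2, each product contains at most $2^n$ of these pairs. ∎

**Remark.4.1.1.** For the clique inequalities alone, part i) also follows from [11] and Proposition.3.1. Lemma.4.1.1 treats arbitrary integer weights at the same cost.

**Remark.4.1.2.** The sorting in $K_d$ is essential. Take $k=3$ and $n\ge8$. The cut inequality $f\ge0$ with $|S|=1$ and $|T|=3$ induces a facet [12], and its slack takes the values $0,2,6$. Suppose that $f$ were a sum of squares of quadratic polynomials in $x$. Each of them would vanish on the facet, and so be a multiple of $f$ on the vertices. Then $f$ would be a multiple of $f^2$, which is false. Thus the second level of the ordinary Lasserre hierarchy misses an inequality that $K_2$ implies.

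### 4.2. The lattice inequality families.

Let $\Lambda\subset\mathbb R^D$ be a lattice and let $c\notin\Lambda$. Put $\rho=\mathrm{dist}(c,\Lambda)$ and
$$Q(s)=|s-c|^2-\rho^2 .$$
This function is nonnegative on $\Lambda$. Such functions, which correspond to empty spheres, were studied by R.Erdahl [10]; see also [9]. We denote by $\mathcal F_Q$ the family of valid inequalities
$$Q\Big(w_0+\sum_iw_ix_i\Big)\ge0,\qquad w_0,w_1,\dots,w_n\in\Lambda .$$
For $\Lambda=\mathbb Z$ and $c=\frac12$, this is the hypermetric family.

For $\sigma\in\Lambda^k$ write $s(\sigma)=\sigma_1+\dots+\sigma_k$. For a finite set $\Sigma\subset\Lambda$, let $g_\Sigma(\sigma)=Q(s(\sigma))$ on $\Sigma^k$. Define
$$e_k(Q)=\max_\Sigma\delta(g_\Sigma).$$
We have $1\le e_k(Q)\le k$. Proposition.3.1 shows that $K_d$ implies $\mathcal F_Q$ as soon as $d\ge e_k(Q)$. Proposition.3.2 applies with $w_i=A(i)$ on the sets $N_l$ and all other $w_i$ equal to $0$. Hence **the family $\mathcal F_Q$ has exponent $e_k(Q)$**.

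To compute this number we introduce an invariant that does not involve $k$. A function $q:\Lambda\to\mathbb C$ has *length at most $j$* if
$$q=\ell_1\chi_1+\dots+\ell_j\chi_j ,$$
where the $\chi_a$ are characters and the $\ell_a$ are complex affine functions. The *length* $j(Q)$ is the least $j$ for which there is a representation
$$Q(s)=\int_\Omega|q_\omega(s)|^2\,d\nu(\omega)\qquad\forall s\in\Lambda.\tag{3}$$
Here $\nu$ is a σ-finite measure, $q_\omega(s)$ is measurable in $\omega$, and almost every $q_\omega$ has length at most $j$.

**Proposition.4.2.1.** Let $M=\lceil D(9/2)^D\rceil$ and $J_D=2M^D$. Then $2\le j(Q)\le J_D$.

*Proof.* Suppose that (3) holds with length one. Then $|q_\omega|^2=|\ell_\omega|^2$ is a quadratic polynomial. The value of a quadratic polynomial at $c$ is a fixed linear combination of finitely many of its values on $\Lambda$. So $Q(c)\ge0$, which is false.

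For the upper bound, take the basis $b_1,\dots,b_D$ of Theorem.2.3. We use coordinates $u_1,\dots,u_D$ in this basis, and put $\gamma_i=|b_i|^2$. For each $i$ we have $|\sum_lu_lb_l|^2\ge(2/9)^D\gamma_iu_i^2$. Averaging over $i$ shows that
$$Q_0(u)=Q(u)-M^{-1}\sum_i\gamma_iu_i^2$$
is convex.

Fix a coset $C=C_1\times\dots\times C_D$ of $M\Lambda$, where each $C_i$ is a residue class modulo $M$. Let $\phi_i$ be the piecewise linear function that equals $u^2$ at the points of $C_i$. It is the maximum of the affine functions $u^2-(u-a)(u-a-M)$ over $a\in C_i$. For $a\le u\le a+M$ we have
$$\phi_i(u)-u^2=(u-a)(a+M-u)\ge M\{u\}(1-\{u\}),$$
where $\{u\}$ is the fractional part. This is immediate on the two extreme unit intervals, and between them the left side is at least $M-1$. Therefore the convex function $\Psi=Q_0+M^{-1}\sum_i\gamma_i\phi_i(u_i)$ satisfies
$$\Psi(u)\ge Q(u)+\sum_i\gamma_i\{u_i\}(1-\{u_i\})\ge0 .$$
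The last inequality holds because the middle expression is the mean of $Q$ at a random lattice point, obtained by rounding the coordinates of $u$ independently and without bias.

Since $\Psi\ge Q$, the function $\Psi$ has a minimizer $u^*$. By the optimality condition, we can choose convex combinations $\psi_i$ of the affine pieces of $\phi_i$ that are active at $u^*_i$, in such a way that
$$P=Q_0+M^{-1}\sum_i\gamma_i\psi_i(u_i)$$
is stationary at $u^*$. The polynomial $P$ is convex, quadratic, and has minimum $\Psi(u^*)\ge0$. So it is a sum of squares of affine functions. Moreover $Q-P$ is a nonnegative combination of functions $t(t-1)$, where $t=(u_i-a)/M$ and $a\in C_i$.

On the coset $C$, each such $t$ is an integer. Lemma.4.1.1 with $u=t$, $v=0$, together with Parseval's identity, gives
$$t(t-1)=\frac1{2\pi}\int_0^{2\pi}\left|\frac{e^{\mathrm i\theta t}-1-t(e^{\mathrm i\theta}-1)}{e^{\mathrm i\theta}-1}\right|^2d\theta .$$
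The function inside the modulus has length at most two on $\Lambda$. The indicator of $C$ is a linear combination of $M^D$ characters. Multiplying by this indicator and summing over the cosets gives (3) with length at most $2M^D$. ∎

The next theorem is the main structural result. The ratio $k/j$ has a finite analogue in the work of D.Meyer and J.Pommersheim [23] on adding $k$ residues with quantum queries. The link between such queries and sums of squares is explained in [18].

**Theorem.4.2.1.** Let $j=j(Q)$. For every $k\ge2$, the exponent of $\mathcal F_Q$ satisfies
$$k-\lfloor k/j\rfloor\ \le\ e_k(Q)\ \le\ k-\lfloor k/j\rfloor+1 .$$

*Proof: upper bound.* We may assume $k\ge j$. Split $\{1,\dots,k\}$ into $j$ blocks, each of size at least $\lfloor k/j\rfloor$. Let $s_a$ be the sum of the $\sigma_l$ in block $a$. For $q=\sum_a\ell_a\chi_a$, put
$$p(\sigma)=q(s(\sigma))\prod_b\overline{\chi_b}(s_b)=\sum_a\ell_a(s(\sigma))\prod_{b\ne a}(\chi_a\overline{\chi_b})(s_b).$$
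Then $|p(\sigma)|=|q(s(\sigma))|$. In the term $a$, the product does not depend on block $a$, and the affine factor is a sum of functions of one coordinate. So $|p|^2\in\mathcal S_d$ for $d=\min(k,\,k-\lfloor k/j\rfloor+1)$. Integrating, (3) gives $g_\Sigma\in\mathcal S_d$ for every $\Sigma$.

*Proof: lower bound.* Put $h=k-e_k(Q)$. We may assume $h\ge1$. We construct a representation (3) of length at most $k/h$. This gives $j\le k/h$, that is $h\le\lfloor k/j\rfloor$.

*Step 1: an invariant certificate.* For $u\in\Lambda$, let $\Delta_{l,u}$ be the difference operator that adds $u$ to the coordinate $l$ of $\sigma\in\Lambda^k$ and subtracts the original value. Let $\mathcal G$ be the set of real positive semidefinite kernels $G$ on $\Lambda^k$ such that
$$G(\sigma,\sigma)=Q(s(\sigma)),\qquad\Big(\prod_{l\in I}\Delta_{l,u_l}\Big)G(\cdot,\tau)=0\tag{4}$$
for all $\sigma,\tau$, all sets $I$ of $k-h+1$ coordinates, and all $u_l\in\Lambda$.

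For a finite $\Sigma$, write $g_\Sigma=\sum p^2$ with $p\in V_{k-h}$. Consider the kernel $\sum p(\sigma)p(\tau)$, extended by zero. It satisfies every instance of (4) that involves only points of $\Sigma^k$, because a function of at most $k-h$ coordinates misses some coordinate of $I$. Its entries are bounded by $(Q(s(\sigma))Q(s(\tau)))^{1/2}$. Letting $\Sigma$ increase to $\Lambda$ and extracting a pointwise limit shows that $\mathcal G$ is not empty.

The set $\mathcal G$ is convex, and compact for pointwise convergence. The abelian group $\Gamma=\{\eta\in\Lambda^k:s(\eta)=0\}$ acts on it by translation of both arguments. By the Markov–Kakutani fixed point theorem, some $G\in\mathcal G$ is invariant under $\Gamma$.

*Step 2: diagonalization.* Write $G(\sigma,\tau)=\langle p(\sigma),p(\tau)\rangle$, where the vectors $p(\sigma)$ span a dense subspace of a separable complex Hilbert space. By (4), $\prod_{l\in I}\Delta_{l,u_l}p=0$.

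By invariance, the maps $p(\sigma)\mapsto p(\sigma+\eta)$ for $\eta\in\Gamma$ extend to commuting unitary operators. By the spectral theorem, we may take the Hilbert space to be $L^2(\Omega,\nu)$, with $\eta$ acting as multiplication by $\xi_\omega(\eta)$. Here each $\xi_\omega$ is a character of $\Gamma$.

An element of $\Gamma$ is determined by its last $k-1$ coordinates. So $\xi_\omega(\eta)=\prod_l\overline{\chi_l}(\eta_l)$, where $\chi_1=1$ and $\chi_2,\dots,\chi_k$ are characters of $\Lambda$ that depend on $\omega$. Put $q_\omega(s)=p(s,0,\dots,0)(\omega)$. Then (3) holds, and
$$p(\sigma)(\omega)=q_\omega(s(\sigma))\prod_l\overline{\chi_l}(\sigma_l).$$
Let $T_u$ denote translation by $u$ on the functions on $\Lambda$. The difference equations become
$$\prod_{l\in I}\big(T_{u_l}-\chi_l(u_l)\big)\,q_\omega=0.\tag{5}$$
There are countably many of them, so they hold simultaneously for almost every $\omega$.

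*Step 3: few characters occur.* Fix such an $\omega$. In the group algebra $\mathbb C[\Lambda]$, let $\mathfrak m_\chi$ be the maximal ideal generated by the elements $T_u-\chi(u)$. By (5), the function $q_\omega$ is annihilated by $\prod_{l\in I}\mathfrak m_{\chi_l}$ for every set $I$ of size $k-h+1$.

By the Chinese remainder theorem, $q_\omega=\sum_\chi q_\chi$, where the sum is over the distinct characters among $\chi_1,\dots,\chi_k$. Each $q_\chi$ belongs to $\mathbb C[\Lambda]q_\omega$ and is annihilated by $\mathfrak m_\chi^k$. This last condition says that all differences of order $k$ of $\overline\chi q_\chi$ vanish. So $q_\chi=P_\chi\,\chi$ for a polynomial $P_\chi$.

Suppose that $\chi$ occurs fewer than $h$ times in the list $\chi_1,\dots,\chi_k$. Then we can choose $I$ so as to avoid its occurrences. The function $q_\chi$ is then annihilated by two comaximal ideals, so it is zero. Thus at most $k/h$ characters remain.

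*Step 4: the polynomials are affine.* Identify $\Lambda$ with $\mathbb Z^D$. Let $m_t(\omega)$ be the mean of $|q_\omega|^2$ on $\{-t,\dots,t\}^D$. If $q_\omega\neq0$, let $b$ be the largest degree of the polynomials $P_\chi$.

Then $t^{-2b}m_t(\omega)$ has a positive limit. Indeed, the terms $|P_\chi|^2$ give Riemann sums. Each cross term has mean $O(t^{2b-1})$, by summation by parts in a coordinate where the two characters differ.

On the other hand, (3) gives $\int t^{-2}m_t\,d\nu=O(1)$, since $Q$ is quadratic. By Fatou's lemma, $\liminf t^{-2}m_t(\omega)$ is finite almost everywhere. Hence $b\le1$, and almost every $q_\omega$ has length at most $k/h$. ∎

**Remark.4.2.1.** The hypermetric family has $j=2$, by the integral formula in the proof of Proposition.4.2.1. By Theorem.4.1.1, it attains the lower value in Theorem.4.2.1 for odd $k\ge3$, and the upper value for even $k\ge4$. So neither bound can be improved in general.

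It remains to show that the length can be large. We do this by a transference inequality. Fourier arguments of this kind go back to W.Banaszczyk [4], and D.Aharonov and O.Regev [1] used them to certify that a point is far from a lattice. The particular device here is a radial function that needs to be positive definite only in dimension $3j$.

**Proposition.4.2.2.** If $j=j(Q)$, then $(\rho\lambda^*)^2\le\frac34\,j^3D$.

*Proof.* Put $J=3j$ and $r_0=\lambda^*/j$. Let $\psi$ be a real, smooth, radial function on $\mathbb R^J$ with $\int\psi^2=1$. Assume that its support is a compact subset of the open ball of radius $r_0/2$ centred at $0$.

The convolution $\psi*\psi$ is smooth, radial and positive definite. It equals $1$ at the origin and vanishes for $|\theta|\ge r_0$. We can write it as $\Phi(|\theta|^2)$ with $\Phi$ smooth. Let $\mu$ be the real Schwartz function on $\mathbb R^D$ defined by
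$$\int\mu(y)\,e^{2\pi\mathrm i\,\theta\cdot y}\,dy=\Phi(|\theta|^2),\qquad\theta\in\mathbb R^D .$$
The function $\mu$ may take negative values. However, its marginal on any subspace of dimension at most $J$ is a probability density, because the Fourier transform of that marginal is a restriction of $\psi*\psi$. On every line, the marginal has second moment
$$v=\frac1{4\pi^2J}\int|\nabla\psi|^2 .$$

For a function $f$ of polynomial growth on $\Lambda$, define
$$\mathcal L(f)=\det\Lambda\sum_{s\in\Lambda}\mu(s-c)f(s).$$
If $f(s)=P(s)e^{2\pi\mathrm i\,\theta\cdot s}$ with $P$ a polynomial, Poisson summation gives
$$\mathcal L(f)=\sum_{w\in\Lambda^*}\int\mu(y-c)P(y)\,e^{2\pi\mathrm i(\theta+w)\cdot y}\,dy.\tag{6}$$
The term $w$ is a linear combination of derivatives of $\Phi(|\cdot|^2)$ at the point $\theta+w$. So it vanishes when $|\theta+w|\ge r_0$. In particular,
$$\mathcal L(Q)=Dv-\rho^2 .$$

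We claim that $\mathcal L(|q|^2)\ge0$ for every function
$$q(s)=\sum_{a=1}^j\ell_a(s)\,e^{2\pi\mathrm i\,\theta_a\cdot s}$$
of length at most $j$. Form a graph on $\{1,\dots,j\}$ by joining $a$ and $b$ when $\theta_a-\theta_b$ is at distance less than $r_0$ from $\Lambda^*$. Each $\theta_a$ may be changed by a vector of $\Lambda^*$ without changing $q$. Doing so along a spanning forest, we obtain $|\theta_a-\theta_b|\le(j-1)r_0$ within each connected component.

Expand $|q|^2$ and apply (6) to the term $(a,b)$.

- If $a$ and $b$ are in different components, every term of (6) vanishes.
- If they are in the same component, only $w=0$ can contribute. Indeed, for $w\ne0$ we have $|\theta_a-\theta_b+w|\ge\lambda^*-(j-1)r_0=r_0$.

Consequently
$$\mathcal L(|q|^2)=\sum_C\int\mu(y-c)\Big|\sum_{a\in C}\ell_a(y)\,e^{2\pi\mathrm i\,\theta_a\cdot y}\Big|^2dy ,$$
where $C$ runs over the components. Each squared modulus depends on at most $3j$ real linear forms in $y$. These are the $\theta_a\cdot y$ and the linear parts of $\mathrm{Re}\,\ell_a$ and $\mathrm{Im}\,\ell_a$. So it is integrated against a nonnegative marginal of $\mu$, and the claim follows.

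Since $\sum_s|\mu(s-c)|\,Q(s)$ is finite, we may apply $\mathcal L$ to (3) and exchange the sum with the integral. This gives $\rho^2\le Dv$.

Finally, the infimum of $\int|\nabla\psi|^2$ over our functions $\psi$ is the first Dirichlet eigenvalue of the ball, whose first eigenfunction is radial. The ball contains a cube of side $r_0/\sqrt J$, so this eigenvalue is at most $\pi^2J^2/r_0^2$. Hence
$$\rho^2\le\frac{DJ}{4r_0^2}=\frac{3j^3D}{4\lambda^{*2}}.\qquad∎$$

**Consequence.4.2.1.** In every dimension $D\ge2$ there is an empty sphere with $j(Q)\ge(D/219)^{1/3}$. Hence the limits $\lim_{k\to\infty}e_k(Q)/k$ of the lattice families form an infinite subset of $\{\frac12,\frac23,\frac34,\dots\}$.

*Proof.* Combine Proposition.4.2.2 with Consequence.2.1, noting that $\frac34(2\pi e)^2<219$. The second statement follows from Proposition.4.2.1 and Theorem.4.2.1. ∎

### 4.3. The family of all valid inequalities.

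The *Lasserre rank* of $QP_{n,k}$ is the least $d$ with the following property. Every quadratic function that is nonnegative on $\{x\in\{0,1\}^n:\sum_ix_i=k\}$ agrees on this set with a sum of squares of polynomials in $x$ of degree at most $d$.

**Theorem.4.3.1.** For every $k\ge2$ there are constants $C(k)$ and $n_0(k)$ such that, for $n\ge n_0(k)$,
$$\frac1{C(k)}\Big(\frac n{\log n}\Big)^k\ \le\ \mathrm{sdp}(QP_{n,k})\ \le\ \binom nk ,$$
and the Lasserre rank of $QP_{n,k}$ is exactly $k$.

*Proof.* The upper bound comes from writing a point as a convex combination of the vertices. For the lower bound, take $D=220k^3$. Consequence.4.2.1 provides a function $Q$ with $j(Q)>k$. By Theorem.4.2.1 we have $e_k(Q)=k$. An exact description of $QP_{n,k}$ implies $\mathcal F_Q$, which has exponent $k$.

The Lasserre rank is at most $k$, because the indicator of a vertex $X$ is the monomial $\prod_{i\in X}x_i$. For the converse, choose a finite $\Sigma\subset\Lambda$ with $\delta(g_\Sigma)=k$, and let $n\ge k|\Sigma|$. Take $k$ disjoint copies $N_1,\dots,N_k$ of $\Sigma$ in $N$. Let $w_i$ be the element of $\Sigma$ that corresponds to $i$, and let $w_i=0$ outside the copies.

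The transversals form a copy of $\Sigma^k$, on which $Q(\sum_iw_ix_i)$ restricts to $g_\Sigma$. A polynomial of degree at most $k-1$ in $x$ restricts to an element of $V_{k-1}$. So $Q(\sum_iw_ix_i)$ is not a sum of squares of such polynomials. ∎

**Consequence.4.3.1.** For every $k\ge3$ and all large $n$, the hypermetric inequalities and the equations of the affine hull do not describe $QP_{n,k}$. If $k\ge2J_D$ and $n$ is large, the description remains incomplete after adding all the families $\mathcal F_Q$ that come from lattices of dimension at most $D$.

*Proof.* By Theorem.4.1.1 in the first case, and by Proposition.4.2.1 and Theorem.4.2.1 in the second, all these constraints hold on $K_{k-1}$. If they described $QP_{n,k}$, then $K_{k-1}$ would be an exact description of order $O(n^{k-1})$. This contradicts Theorem.4.3.1. ∎

## 5. Connection with some related polytopes.

### 5.1. The polytope with a cardinality inequality.

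K.Park et al. [25] and A.Mehrotra [22] studied the polytope $QP_{n,k^\le}$ obtained from the constraint $\sum_ix_i\le k$. It has $O(n^k)$ vertices, and $QP_{n,k}$ is one of its faces. Since equations are free in a relaxation, $QP_{n,k^\le}$ also has exponent $k$.

As observed in [12], this polytope is a projection of $QP_{n+k,k}$. For $k\ge3$, project the relaxation of Theorem.4.1.1. This gives a relaxation of $QP_{n,k^\le}$ of order $O(n^{\lfloor k/2\rfloor+1})$ that implies all hypermetric inequalities. The exponent is optimal, because any such relaxation also contains $QP_{n,k}$.

### 5.2. The multipartite polytope and the triangle polytope.

The proof of Proposition.3.2 uses only transversals. So the lower bound of Theorem.4.3.1 holds for the convex hull of the $k$-cliques of the complete $k$-partite graph with classes of size $\lfloor n/k\rfloor$.

For $k=3$, the polytope $QP_{n,3}$ is the convex hull of the triangles of the complete graph, whose cone is studied in [8]. It has dimension $\Theta(n^2)$. One matrix inequality of order $O(n^2)$ implies all its hypermetric inequalities, but an exact description needs order $\Omega((n/\log n)^3)$.

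These bounds concern formulations and not algorithms. For $k\ge3$ and polynomially bounded integer weights, J.Alman and V.Vassilevska Williams [2] find a $k$-clique of least weight in time $O(n^{k-\varepsilon})$ for some $\varepsilon>0$.

## 6. Conclusion.

For fixed $k\ge3$, one semidefinite constraint of order $O(n^{\lfloor k/2\rfloor+1})$ imposes all the facet families of [12], and this exponent cannot be lowered. The families obtained from other lattices have exponent $(1-1/j)k+O(1)$, with $j$ an integer. The complete description has exponent $k$, so no semidefinite formulation improves on the list of vertices by more than a power of $\log n$.

Three questions remain open. We do not know whether the logarithmic factors can be removed. The threshold $n_0(k)$ comes from a compactness argument, and our results do not cover the case where $k$ grows with $n$, as in the equicut problem. Finally, the largest length in dimension $D$ is only located between $\Omega(D^{1/3})$ and $2^{O(D^2)}$.
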